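# Near-Optimal Sample Complexity Bounds for Robustly Learning Decision Lists and Halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that is accurate on clean data can still fail when a few bits of each test point are flipped. We study how many random examples are needed to prevent this, for the exact-in-the-ball robust risk on the boolean hypercube. Gourdeau (2023) proved that, under $\alpha$-log-Lipschitz distributions, $k$-decision lists can be learned against $\log n$ flips from $n^d$ examples, where $d=O(k\,8^k(1+\alpha)^{2k^2})$.

We first show that the optimal degree is $d=\Theta(\log(2\alpha k))$, and that it is $(1+o(1))\log_2k$ for fixed $\alpha$. Rivest's algorithm attains this. The proof rests on a dimension-free inequality between the robust and standard risks, valid for every budget. The same inequality gives a robustness threshold of $\Theta(\log n/\log\log n)$ for polynomial-size DNF formulas and decision lists.

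We then settle the case of halfspaces, which was left open. Their robustness threshold is $\Theta(1)$, even under the uniform distribution, so PAC learnability does not imply $\log n$-robust learnability. For fixed accuracy under the uniform distribution, polynomially many examples suffice exactly when the budget is at most $\log_3\log_2 n+O(1)$.

## 1 Introduction

In an *evasion attack*, training is undisturbed, but an adversary may change up to $\rho$ bits of each test point. Under the *exact-in-the-ball* notion of robustness, the attack succeeds if it reaches a point where the hypothesis and the target disagree. The learner must therefore make the whole neighbourhood of its error region small.

The main positive result of Gourdeau (2023) on learning from random examples is that this is possible for $k$-decision lists. It gives a polynomial sample size when $k$ is fixed, $\rho=\log n$ and the distribution is $\alpha$-log-Lipschitz. The polynomial has degree $O(k8^k(1+\alpha)^{2k^2})$ in $n$ and degree $O(8^k(1+\alpha)^{2k^2})$ in the inverse accuracy $1/\epsilon$.

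Section 5.4 of that thesis asks for lower bounds that depend on $k$ and for the robustness threshold of halfspaces. It also asks whether every sample-efficient PAC learner tolerates $\log n$ flips under the uniform distribution. We improve the theorem and answer all three questions.

### 1.1 Main Contributions

**Decision lists.** We reduce the degree in $n$ to $\log_2(400\alpha^2k\ln(e\alpha k))$ and the degree in $1/\epsilon$ to at most $2$, up to logarithmic factors. For $k=3$ and the uniform distribution, the degree in $n$ falls from more than $10^8$ to less than $12$. We also show that no learner achieves a degree in $n$ below $\log_2\max\{1+\alpha k/2,\ \alpha^2/4\}$.

**Unbounded width.** Our bounds remain useful when $k$ grows with $n$. This lets us determine the robustness threshold of polynomial-size decision lists and of polynomial-size CNF and DNF formulas.

**Halfspaces.** The thesis tentatively lists the threshold of halfspaces as $\Theta(\log n)$. We show that it is $\Theta(1)$. For fixed accuracy under the uniform distribution, we locate the largest tolerable budget up to an additive constant.

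### 1.2 Structure of the Paper

Sections 2 and 3 cover earlier work and definitions. Section 4 treats decision lists and Section 5 treats halfspaces. Section 6 collects the results and states the gaps that remain.

## 2 Literature Review

**Exact-in-the-ball robustness.** The thesis builds on Gourdeau et al. (2021, 2022). Besides the bound above, these works give degree $O(k^3(1+\alpha)^2)$ for *monotone* $k$-decision lists, and a lower bound of $2^{\Omega(\rho)}$ that does not involve $k$, $\alpha$ or $\epsilon$. We know of no later improvement. Diochnos et al. (2020) prove lower bounds for general classes, which take effect for budgets of order $\sqrt n$ and above.

**Constant-in-the-ball robustness.** Most other work compares the prediction at the perturbed point with the label of the original point. See Montasser et al. (2019) and Montasser (2026) for VC classes, and Lange and Vasilyan (2025) for halfspaces. Those guarantees do not bound the risk studied here.

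**Sensitivity and sparsification.** Under the uniform distribution, the moments of the sensitivity of a narrow DNF formula can be bounded by the switching lemma (Håstad, 1986) or by the satisfiability coding lemma (Paturi et al., 1999); see Gopalan et al. (2016). Our Lemma 4.3 adapts the encoding proof of the switching lemma due to Razborov (1995), with weights in the manner of Thapen (2022). Our Lemma 4.5 adapts sunflower sparsification (Gopalan et al., 2013). Lovett et al. (2020) give sharp compression bounds for decision lists under the uniform distribution.

**Neighbourhoods of hyperplanes.** Bandeira et al. (2017) study how many signs must be flipped to force a random signed sum to a given value. The exponent $3^{-\rho}$ and the scale $\log_3\log n$ appear in their work, which is the closest to Section 5. We compare the results at the end of that section.

## 3 Background

**Notation.** We write $\log$ for the base-2 logarithm and $[n]=\{1,\dots,n\}$. The point $x^{\oplus S}$ is $x\in\{0,1\}^n$ with the bits in $S$ flipped. The *$\rho$-expansion* $E_\rho$ of a set $E$ consists of the points within Hamming distance $\rho$ of $E$. Budgets $\rho$ are positive integers.

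### 3.1 Robust Learning

For a distribution $D$ and boolean functions $c,h$ with error region $E=\{x:c(x)\ne h(x)\}$, put
$$\mathrm{err}(h,c)=D(E),\qquad \mathsf R_\rho(h,c)=D(E_\rho).$$
Both quantities satisfy the triangle inequality.

The *sample complexity* of a class is the least $m$ for which some algorithm, given $m$ random labelled examples, returns $h$ with $\mathsf R_\rho(h,c)<\epsilon$ with probability at least $1-\delta$. This must hold for every target in the class and every distribution in the given family. The algorithm may be randomized and improper.

Learning is *efficient* if $m$ is polynomial in $n$, $1/\epsilon$ and $1/\delta$. The *robustness threshold* is $\Theta(f(n))$ if learning is efficient for budgets $O(f(n))$ and for no budget $\omega(f(n))$.

Our lower bounds use the two-point argument, as in Gourdeau (2023, Section 4.3).

**Lemma 3.1.** *Suppose that a class contains $c_0,c_1$ with $\mathrm{err}(c_0,c_1)\le\gamma$ and $\mathsf R_\rho(c_0,c_1)\ge2\epsilon$ under $D$. For $\delta\le1/4$, its sample complexity under $D$ is at least $1/(2\gamma)$.*

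*Proof.* Run the learner on both targets with the same $m$ points and the same internal randomness. The outputs coincide with probability at least $1-m\gamma$. When they do, one of the runs fails, by the triangle inequality. Hence $1-m\gamma\le2\delta\le1/2$. ∎

### 3.2 Concept Classes and Distributions

A *term* is a conjunction of literals on distinct variables, which we identify with its set of literals. A *decision list* is a sequence of nodes $(K_j,v_j)$, where $K_j$ is a term, $v_j\in\{0,1\}$, and the last term is empty and so always true. An input *activates* the first node whose term it satisfies, and receives that node's value. The class $k$-DL allows at most $k$ literals per term, and it contains the $k$-CNF and $k$-DNF formulas. A *halfspace* is a function $\mathbf 1[w\cdot x\ge t]$.

For $\alpha\ge1$, a distribution is *$\alpha$-log-Lipschitz* if $D(x)\le\alpha D(y)$ whenever $x$ and $y$ differ in one bit. Such a distribution has full support. Writing $\eta=1/(1+\alpha)$, the definition gives two facts.

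- **(L1)** $D(x^{\oplus S})\le\alpha^{|S|}D(x)$.
- **(L2)** Conditioned on any nonempty event determined by the other bits, a bit takes each value with probability at least $\eta$.

Summing (L1) over a ball gives, for all $c$ and $h$,
$$\mathsf R_\rho(h,c)\le(1+\alpha n)^\rho\,\mathrm{err}(h,c).\tag{1}$$

### 3.3 Classical Tools

**Consistent learners** (Blumer et al., 1989). Let the target lie in a class of VC dimension $v$, and draw $O(\gamma^{-1}(v\ln(2/\gamma)+\ln(1/\delta)))$ examples. With probability at least $1-\delta$, every consistent member of the class has error at most $\gamma$. Halfspaces have $v=n+1$, and a finite class $\mathcal C$ has $v\le\log|\mathcal C|$.

**Sunflowers** (Erdős and Rado, 1960). A *sunflower* with *core* $Y$ is a family of distinct sets, any two of which intersect exactly in $Y$. Every family of more than $k!\,p^k$ distinct sets of size at most $k$ contains a sunflower with $p+1$ members.

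**The Littlewood–Offord inequality** (Erdős, 1945). Let $x$ be uniform on $\{0,1\}^n$, and suppose that $|w_i|\ge a>0$ for at least $T$ indices. Then $w\cdot x$ lies in any given half-open interval of length $a$ with probability at most $T^{-1/2}$.

## 4 Decision Lists

We first bound the robust risk between two decision lists in terms of their standard risk. From this we derive a sample complexity upper bound, followed by a nearly matching lower bound. The last subsection removes the restriction on the width.

### 4.1 The Expansion of the Error Region

**Theorem 4.1.** *Let $D$ be $\alpha$-log-Lipschitz, and let $c,h\in k\text{-DL}$ have $\gamma=\mathrm{err}(h,c)>0$. For every $\rho\ge1$,*
$$\mathsf R_\rho(h,c)\le\gamma\left[50\,\alpha^2k\left(1+\frac1\rho\ln\frac1\gamma\right)\right]^\rho .$$

For $0<\epsilon<1$, define
$$B=400\,\alpha^2k\left(\ln(e\alpha k)+\frac1\rho\ln\frac1\epsilon\right),\qquad \epsilon_0=\epsilon B^{-\rho}.\tag{2}$$

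**Corollary 4.2.** *If $D$ is $\alpha$-log-Lipschitz and $c,h\in k\text{-DL}$ satisfy $\mathrm{err}(h,c)\le\epsilon_0$, then $\mathsf R_\rho(h,c)<\epsilon$.*

Taking $h=0$ bounds the expansion of the satisfying assignments of a $k$-CNF formula. This strengthens the theorem in Gourdeau (2023, Section 5.2.3).

That theorem is proved by induction on $k$, and each step multiplies the exponents. We avoid induction by observing that a shortest attack only flips bits to which the error region is sensitive at the attack's endpoint. It then suffices to count sets of sensitive bits.

Call $i$ *sensitive for $f$ at $z$* if $f(z)\ne f(z^{\oplus i})$, and let $s_f(z)$ be the number of such $i$.

**Lemma 4.3.** *If $D$ is $\alpha$-log-Lipschitz and $f\in k\text{-DL}$, then for every integer $r\ge0$,*
$$\mathbb E_{z\sim D}\binom{s_f(z)}{r}\le\big(2k(1+\alpha)\big)^r .$$

*Proof.* Assume $r\ge1$. The left side is the sum of $D(z)$ over all pairs $(z,S)$ in which $S$ is a set of $r$ coordinates sensitive at $z$. We encode these pairs injectively.

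*Splitting $S$.* Put $U_1=S$. While $U_j\neq\emptyset$, let $Q_j$ be the subcube of points that agree with $z$ outside $U_j$. Let $T_j$ be the first term of $f$ satisfied by some point of $Q_j$. Let $S_j$ be the set of coordinates in $U_j$ that occur in $T_j$, and put $U_{j+1}=U_j\setminus S_j$.

Each $S_j$ is nonempty. Otherwise $T_j$ would hold throughout $Q_j$, while no earlier term holds anywhere on $Q_j$. Then $f$ would be constant on $Q_j$, although $U_j$ contains a coordinate sensitive at $z$. The process therefore partitions $S$ into blocks $S_1,\dots,S_t$.

*Encoding.* Let $y$ agree with $z$ outside $S$, and on each $S_j$ let it satisfy the corresponding literals of $T_j$. Go through the elements $i\in S$ block by block, and record for each one:

- its position in the term $T_j$ of its block, a number in $[k]$;
- whether it is the last element of its block;
- whether $y_i\ne z_i$.

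*Decoding.* Let $y^{(j)}$ agree with $y$ on $U_j$ and with $z$ elsewhere, so that $y^{(1)}=y$ and $y^{(t+1)}=z$. For $j\le t$, the point $y^{(j)}$ lies in $Q_j$ and satisfies $T_j$. Hence $T_j$ is the first term it satisfies, and $y^{(j)}$ determines $T_j$. The record then determines $S_j$ and the values of $z$ on $S_j$, and thus $y^{(j+1)}$. So $y$ and the record determine $(z,S)$.

*Weights.* If the record marks $d$ disagreements, then $D(z)\le\alpha^dD(y)$ by (L1). The sum of $\alpha^dD(y)$ over all points $y$ and all records of length $r$ is $(2k(1+\alpha))^r$. ∎

*Proof of Theorem 4.1.* Let $E$ be the error region and put $s=s_c+s_h$. For each $x\in E_\rho$, choose a nearest point $z\in E$ and write $x=z^{\oplus S}$, where $|S|\le\rho$. If $i\in S$, then $z^{\oplus i}$ is closer to $x$ than $z$ is, so it lies outside $E$. Hence $i$ is sensitive at $z$ for $c$ or for $h$.

For $0<\lambda\le1$, (L1) gives $\lambda^\rho D(x)\le(\alpha\lambda)^{|S|}D(z)$. Summing over all possible pairs $(z,S)$,
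$$\lambda^\rho D(E_\rho)\le\sum_{z\in E}D(z)(1+\alpha\lambda)^{s(z)}.\tag{3}$$

Put $u=1/(8\alpha k)$. For $f\in\{c,h\}$, Lemma 4.3 and the binomial theorem give
$$\mathbb E(1+u)^{s_f}\le\sum_{r\ge0}(4\alpha ku)^r=2.$$
By Cauchy–Schwarz, $\mathbb E(1+u)^{s/2}\le2$.

Let $0<\theta\le1$ and $\lambda=\theta/(18\alpha^2k)$. Since $\ln(1+u)\ge u/(1+u)\ge1/(9\alpha k)$, we have $1+\alpha\lambda\le(1+u)^{\theta/2}$. By (3) and Hölder's inequality,
$$\lambda^\rho D(E_\rho)\le\mathbb E\big[\mathbf 1_E\,(1+u)^{\theta s/2}\big]\le\gamma^{1-\theta}2^\theta .$$

Choose $\theta=(1+\frac1\rho\ln\frac1\gamma)^{-1}$. Then $\gamma^{-\theta}=e^{\rho(1-\theta)}$ and $2^\theta\le e^{\rho\theta}$. Therefore $D(E_\rho)\le\gamma\,(18e\,\alpha^2k/\theta)^\rho$, and $18e<50$. ∎

*Proof of Corollary 4.2.* If the error is zero, then $h=c$ because $D$ has full support. Otherwise, the bound of Theorem 4.1 is increasing in $\gamma\in(0,1]$, since $-v+\rho\ln(1+v/\rho)$ decreases for $v\ge0$. So it suffices to evaluate the bound at $\gamma=\epsilon_0$.

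Put $a=\ln(e\alpha k)$, $y=\frac1\rho\ln\frac1\epsilon$ and $\Lambda=a+y\ge1$. Then $\ln B\le6+2(a-1)+(\Lambda-1)$, and
$$1+\frac1\rho\ln\frac1{\epsilon_0}=1+y+\ln B\le4+3\Lambda\le7\Lambda .$$
The robust risk is thus at most $\epsilon_0(350\alpha^2k\Lambda)^\rho<\epsilon$. ∎

### 4.2 A Sample Complexity Upper Bound

The following is our main result.

**Theorem 4.4.** *For all $k$ and $\alpha$ there is a constant $C_{k,\alpha}$ with the following property. Let $D$ be $\alpha$-log-Lipschitz, $c\in k\text{-DL}$, $\rho\ge1$ and $\epsilon,\delta\in(0,1)$. With $\epsilon_0$ as in (2), draw*
$$m\ge\frac{C_{k,\alpha}}{\epsilon_0}\left(\ln^k\!\Big(\frac1{\epsilon_0}\Big)\ln(2n)+\ln\frac1\delta\right)$$
*examples. With probability at least $1-\delta$, every $h\in k\text{-DL}$ consistent with them has $\mathsf R_\rho(h,c)<\epsilon$.*

For fixed $k$, the algorithm of Rivest (1987) finds a consistent list in polynomial time, so the theorem also gives a computationally efficient learner.

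Combining Corollary 4.2 with the VC bound would cost a factor of about $n^k$, and this would dominate the degree. To avoid it, we show that every list agrees with a short list outside a small set, and that this set is determined by the short list.

**Lemma 4.5.** *Let $D$ be $\alpha$-log-Lipschitz and $0<\beta\le1/2$. There is a family $\mathcal P$ of pairs $(g,Z)$, where $g$ is a boolean function and $D(Z)\le\beta$, such that*

1. *every $h\in k\text{-DL}$ agrees with $g$ outside $Z$ for some $(g,Z)\in\mathcal P$;*
2. *$\ln|\mathcal P|=O_{k,\alpha}\big(\ln^k(1/\beta)\ln(2n)\big)$.*

*Proof.* Fix an integer $p\ge2$ and put $L=k!\,p^k$.

*The short list.* Given $h$, delete all but the first occurrence of each term, and scan the nodes in order. Discard a node with term $K$ if the terms kept so far include a $p$-member sunflower whose core is contained in $K$. Keep it otherwise.

The kept terms contain no sunflower with $p+1$ members, since its last member would have been discarded. So at most $L$ nodes are kept. Let $g$ be the function they compute, with value $0$ when no kept term holds.

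*The exceptional set.* Let $Y$ be the core of some $p$-member sunflower of kept terms. Among the $p$-member sunflowers of kept terms with this core, let $F_Y$ be one whose last member comes earliest, breaking ties by a fixed rule. Let $Z_Y$ be the set of points that satisfy $Y$ but no term of $F_Y$, and put $Z=\bigcup_YZ_Y$.

Suppose that $x$ activates a discarded node of $h$, with term $K$. Some $p$-member sunflower of kept terms, with core $Y\subseteq K$, precedes $K$. Then $F_Y$ also precedes $K$, so $x\in Z_Y$. Hence every point outside $Z$ activates a kept node, and there $h=g$.

*Its mass.* A point of $Z_Y$ satisfies none of the $p$ petals $K\setminus Y$, for $K\in F_Y$. The petals share no literals, so each shares a variable with at most $k$ others. We can therefore choose at least $p/(k+1)$ petals on disjoint variables. By (L2), $D(Z_Y)\le(1-\eta^k)^{p/(k+1)}$.

Each core is the intersection of two kept terms, so
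$$D(Z)\le L^2\exp\big(-\eta^kp/(k+1)\big).$$
This is at most $\beta$ for a suitable $p=O_{k,\alpha}(\ln(1/\beta))$.

*Counting.* The pair $(g,Z)$ depends only on the sequence of kept nodes. There are at most $(2(2n+1)^k+1)^L$ such sequences. ∎

*Proof of Theorem 4.4.* Apply Lemma 4.5 with $\beta=\epsilon_0/2$. Call $(g,Z)\in\mathcal P$ *bad* if the set $\{g\ne c\}\setminus Z$ has mass greater than $\beta$. The probability that the sample misses this set for some bad pair is at most $|\mathcal P|e^{-\beta m}$. This is at most $\delta$ when $C_{k,\alpha}$ is large enough.

If $\mathrm{err}(h,c)>\epsilon_0$, then the pair associated with $h$ is bad, and $h$ errs throughout $\{g\neq c\}\setminus Z$. So, with probability at least $1-\delta$, every consistent $h$ has error at most $\epsilon_0$. Corollary 4.2 completes the proof. ∎

### 4.3 A Sample Complexity Lower Bound

**Theorem 4.6.** *Let $\epsilon,\delta\le1/4$ and $n\ge(k+\alpha)(\rho+\log(1/\epsilon))$. Under $\alpha$-log-Lipschitz distributions, the sample complexity of $\rho$-robustly learning $k$-CNF formulas, and hence $k$-DL, is at least*
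$$\frac1{8\epsilon}\,\max\left\{1+\frac{\alpha k}2,\ \ \frac{\alpha^2}4\Big(1+\frac1\rho\ln\frac1\epsilon\Big)\right\}^{\rho}.$$

We compare the constant function $0$ with a formula whose solutions are rarely sampled but easily reached. Hamming codes give the first term. The second comes from a conjunction, under a distribution that peaks at distance $\rho$ from its solution.

*Proof.* Let $b$ be either term of the maximum. We construct a $k$-CNF formula on $\ell\le n-\log(1/\epsilon)$ variables, with solution set $A$, and an $\alpha$-log-Lipschitz distribution $D'$ on $\{0,1\}^\ell$ such that
$$D'(A_\rho)\ge2\epsilon\qquad\text{and}\qquad D'(A)\le b^{-\rho}D'(A_\rho).\tag{4}$$

This suffices. Choose an integer $0\le t\le\log(1/\epsilon)$ with $2\epsilon\le2^{-t}D'(A_\rho)<4\epsilon$. Extend $D'$ to $n$ bits by independent uniform bits, and add unit clauses on $t$ of the new bits. The resulting formula $c$ has $\mathsf R_\rho(c,0)\ge2\epsilon$ and $\mathrm{err}(c,0)\le4\epsilon b^{-\rho}$, so Lemma 3.1 applies.

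*First term.* Let $\kappa$ be the largest number of the form $2^j-1$ that is at most $k$. Then $\kappa\ge k/2$. The Hamming code in $\{0,1\}^\kappa$ has density $1/(\kappa+1)$, and every word is within distance one of it.

Take $\rho$ blocks of $\kappa$ bits, and let $A$ require a codeword in each block. This is a $k$-CNF formula with at most $\rho2^k$ clauses. Under $D'$ the blocks are independent, and each non-codeword is $\alpha$ times as likely as each codeword. Then $D'(A_\rho)=1$ and $D'(A)=(1+\alpha\kappa)^{-\rho}$, which gives (4).

*Second term.* Put $\mu=\max\{\rho/2,\ \ln\frac1{2\epsilon}\}$ and $\ell=\rho+\lfloor\alpha\mu\rfloor$. Let $A$ contain only the all-ones point. Let $D'(x)$ be proportional to $\alpha^{-|d(x)-\rho|}$, where $d(x)$ is the number of zeros in $x$.

The layer $d(x)=r$ has mass proportional to $w_r=\binom\ell r\alpha^{-|r-\rho|}$. For $i\ge1$ we have $w_{\rho+i}\le\frac{\mu}{\rho+i}\,w_{\rho+i-1}$. Hence $\sum_{i\ge0}w_{\rho+i}/w_\rho$ is at most $2$ when $\mu=\rho/2$, and at most $e^\mu$ otherwise. In both cases it is at most $1/(2\epsilon)$, so $D'(A_\rho)\ge2\epsilon$. Moreover,
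$$\frac{D'(A_\rho)}{D'(A)}\ge\frac{w_\rho}{w_0}=\alpha^\rho\binom\ell\rho\ge\Big(\frac{\alpha^2\mu}\rho\Big)^\rho .$$
Since $\epsilon\le1/4$, we have $\mu\ge\frac14(\rho+\ln\frac1\epsilon)$. This gives (4). ∎

We can now read off the degree of the polynomial. Fix $\epsilon,\delta\le1/4$, and let $m(n)$ be the sample complexity of $k$-DL under $\alpha$-log-Lipschitz distributions for $\rho=\lceil\log n\rceil$. Put $d(k,\alpha)=\limsup_n\log m(n)/\log n$.

**Corollary 4.7.** *For all $k\ge1$ and $\alpha\ge1$,*
$$\log\max\Big\{1+\frac{\alpha k}2,\ \frac{\alpha^2}4\Big\}\ \le\ d(k,\alpha)\ \le\ \log\big(400\,\alpha^2k\ln(e\alpha k)\big).$$
*Thus $d(k,\alpha)=\Theta(\log(2\alpha k))$. It is $(1+o(1))\log k$ as $k\to\infty$ with $\alpha$ fixed, and $(2+o(1))\log\alpha$ as $\alpha\to\infty$ with $k$ fixed.*

*Proof.* For $a\ge1$ we have $(a+\frac1\rho\ln\frac1\epsilon)^\rho\le a^\rho/\epsilon$. Hence
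$$1/\epsilon_0\le\epsilon^{-2}\big(400\,\alpha^2k\ln(e\alpha k)\big)^\rho.$$
Now apply Theorems 4.4 and 4.6. ∎

The last display also gives the degree $2$ in $1/\epsilon$ announced in Section 1.1.

### 4.4 Decision Lists of Polynomial Size

**Theorem 4.8.** *Fix $d,\alpha\ge1$. Under $\alpha$-log-Lipschitz distributions, decision lists with at most $n^d$ nodes and terms of any width have robustness threshold $\Theta(\log n/\log\log n)$. The same holds for CNF formulas with at most $n^d$ clauses and for DNF formulas with at most $n^d$ terms.*

This statement concerns sample size only, not running time. For the upper bound, we show that the adversary can rarely satisfy a long term, and apply Corollary 4.2 to the remaining terms.

*Proof. Upper bound.* Each concept is a list with at most $n^d+1$ nodes. Let $\rho=O(\log n/\log\log n)$. By (1), we may assume that $n$ is large.

Put $N=n/\epsilon$ and $k=\lceil\ln^2N\rceil$, and define $B$ and $\epsilon_0$ by (2) with $\epsilon/2$ in place of $\epsilon$. Then $B=O(\ln^3N)$ and $\rho=O(\ln N/\ln\ln N)$, so $1/\epsilon_0=N^{O(1)}$.

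For a list $f$, let $f'$ be obtained by deleting the nodes whose terms have more than $k$ literals. Let $X$ count the literals of one deleted term that $x\sim D$ falsifies. By (L2), $\mathbb E\,2^{-X}\le(1-\eta/2)^k$, so $\Pr(X\le\rho)\le2^\rho e^{-\eta k/2}$. For large $n$, it follows that
$$\mathrm{err}(f,f')\le\mathsf R_\rho(f,f')\le(n^d+1)\,2^\rho e^{-\eta k/2}\le\epsilon_0/4 .$$

The class has VC dimension polynomial in $n$. So a consistent learner achieves $\mathrm{err}(h,c)\le\epsilon_0/2$ with polynomially many examples. Then $\mathrm{err}(h',c')\le\epsilon_0$, and Corollary 4.2 gives $\mathsf R_\rho(h',c')<\epsilon/2$. By the triangle inequality, $\mathsf R_\rho(h,c)<\epsilon$.

*Lower bound.* Let $\rho=\omega(\log n/\log\log n)$. Decreasing the budget only helps the learner, so assume $\rho\le\log n$. Use the Hamming code construction of Theorem 4.6 with the uniform distribution, $\epsilon=1/4$ and $k=\lfloor\frac12\log n\rfloor$.

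For large $n$, the formula has at most $\rho\sqrt n+1<n$ clauses. It forces at least $\frac12(k/2)^\rho=n^{\omega(1)}$ examples. For DNF formulas, negate both concepts. ∎

## 5 Halfspaces

This section shows that halfspaces tolerate far smaller budgets than decision lists.

**Theorem 5.1.**

1. *For every fixed $\alpha\ge1$, halfspaces are efficiently $\rho$-robustly learnable under $\alpha$-log-Lipschitz distributions if and only if $\rho(n)$ is bounded. This includes the uniform distribution, which is the case $\alpha=1$.*
2. *Fix $\epsilon,\delta\in(0,1/4]$. Under the uniform distribution, the sample complexity of halfspaces is polynomial in $n$ if and only if $\rho(n)\le\log_3\log n+O(1)$.*

Halfspaces are efficiently PAC learnable. Either part therefore gives a negative answer to the open problem of Gourdeau (2023, Section 5.4) on whether PAC learning implies $\log n$-robust learning.

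We prove the theorem from an expansion inequality and a matching construction.

### 5.1 The Expansion of the Error Region

**Theorem 5.2.** *Under the uniform distribution, any two halfspaces $c,h$ satisfy, for every $\rho$,*
$$\mathsf R_\rho(h,c)\le100\,\mathrm{err}(h,c)^{1/3^\rho}.$$

An attack that uses coordinates of large weight has few choices for them. An attack that avoids them must start near one of the two hyperplanes, which is unlikely.

*Proof.* Write $c=\mathbf 1[w\cdot x\ge t]$ and $h=\mathbf 1[w'\cdot x\ge t']$. After lowering the thresholds slightly, neither hyperplane meets the cube. We may assume that the error region $E$ is nonempty. Let $a_r$ be the measure of $E_r$. We first show that
$$a_r\le16\sum_{l=1}^ra_{r-l}^{1/(2l+1)}\qquad(r\ge1).\tag{5}$$

For $l\in[r]$, put $\beta_l=a_{r-l}^{1/(2l+1)}$ and $T_l=\lceil\beta_l^{-2}\rceil$. Let $H_l$ consist of the $T_l$ coordinates with largest $|w_i|$ together with the $T_l$ coordinates with largest $|w'_i|$. If $T_l\ge n$, take $H_l=[n]$. In all cases $|H_l|\le4\beta_l^{-2}$.

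Let $x$ be at distance exactly $r$ from $E$, and choose $z=x^{\oplus S}\in E$ with $|S|=r$. There are two cases.

*(i) $|S\cap H_l|\ge l$ for some $l\in[r]$.* Flipping some $l$ coordinates of $H_l$ takes $x$ into $E_{r-l}$. For a given $l$, such points have measure at most
$$\binom{|H_l|}{l}a_{r-l}\le\frac{4^l}{l!}\,\beta_l\le11\beta_l .$$

*(ii) $|S\cap H_l|<l$ for all $l\in[r]$.* Then every $T_l$ is less than $n$. Pick $i\in S$. Since $z^{\oplus i}\notin E$, one of the two halfspaces changes value between $z$ and $z^{\oplus i}$. Suppose that it is $c$.

Let $\omega_l$ be the $T_l$-th largest of $|w_1|,\dots,|w_n|$. Fewer than $l$ elements of $S$ lie in $H_l$, so the $l$-th largest $|w_j|$ with $j\in S$ is at most $\omega_l$. Hence both $w\cdot z$ and $w\cdot z^{\oplus i}$ are within $W=\sum_l\omega_l$ of $w\cdot x$. The threshold $t$ lies strictly between them, so $|w\cdot x-t|<W$.

The interval $[t-W,t+W)$ splits into two half-open intervals of length $\omega_l$ for each $l$ with $\omega_l>0$. By the Littlewood–Offord inequality, it contains $w\cdot x$ with probability at most $2\sum_l\beta_l$. The same bound holds for $h$, so case (ii) has measure at most $4\sum_l\beta_l$.

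Adding the two cases to $a_{r-1}\le\beta_1$ proves (5).

We now show by induction that $a_r\le100\,a_0^{1/3^r}$. This is clear for $r=0$. For $r\ge1$, put $u=a_0^{1/3^r}$. We may assume $u<1/100$. The induction hypothesis gives $a_{r-l}\le100u^{3^l}$, and $3^l/(2l+1)\ge(l+1)/2$ for all $l\ge1$. By (5),
$$a_r\le16\cdot100^{1/3}\sum_{l\ge1}u^{(l+1)/2}=\frac{16\cdot100^{1/3}}{1-\sqrt u}\,u<100u .\qquad∎$$

### 5.2 Sample Complexity Lower Bounds

**Proposition 5.3.** *Let $n$ be sufficiently large, $\delta\le1/4$ and $\rho\le\log n$. Under the uniform distribution, the sample complexity of halfspaces is at least*

1. *$n^{\rho/3}$, if $\epsilon=1/(8n)$;*
2. *$n^{g/3}$, if $\epsilon\le1/4$ and $g:=\rho-\log_3\log n-16\ge1$.*

We choose the weights so that each flip sets one digit of $w\cdot x$ in a large base. A few flips can then reach a value that is almost never sampled.

*Proof.* Put $q=\lfloor\frac12\log n\rfloor$, so that $2^q\ge4n^{1/3}$ for large $n$. Let $r\le\log n$ and $b_1,\dots,b_r\in[q]$. Put $\sigma_j=b_1+\dots+b_j$, with $\sigma_0=0$, and $P=2^{\sigma_r}$.

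*The construction.* For each level $j\in[r]$ and each digit $a\in\{1,\dots,2^{b_j}-1\}$, create a group of $b_j+j+2$ variables of weight $a2^{-\sigma_j}$. This uses $O(\sqrt n\log^2n)\le n-60$ variables. The others have weight zero for now. All weights are multiples of $1/P$.

Call $x$ *rich* if every group contains a zero. This fails with probability at most $\sum_j2^{b_j}2^{-b_j-j-2}\le1/4$.

Every multiple $\Delta$ of $1/P$ in $[0,1)$ can be written as $\sum_ja_j2^{-\sigma_j}$ with integers $0\le a_j<2^{b_j}$. So from a rich point, at most $r$ flips increase $w\cdot x$ by exactly $\Delta$.

We apply Lemma 3.1 to the halfspaces $\mathbf 1[w\cdot x\ge t]$ and $\mathbf 1[w\cdot x\ge t+1/P]$, where $t$ is a multiple of $1/P$. Their error region is $\{w\cdot x=t\}$.

*Part 1.* Take $r=\rho$ and every $b_j=q$. Since $w\cdot x\in[0,n)$, there is an integer $i$ such that, with probability at least $3/(8n)$, the point $x$ is rich and $w\cdot x\in[\frac i2,\frac{i+1}2)$.

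The interval $[\frac{i+1}2,\frac{i+2}2)$ contains $P/2$ multiples of $1/P$. One of them, $t$, has $\Pr(w\cdot x=t)\le2/P$. Each of the rich points just counted has $t-w\cdot x\in(0,1)$, so it is within distance $\rho$ of the error region. The robust risk is therefore at least $2\epsilon$, and Lemma 3.1 gives $m\ge P/4\ge n^{\rho/3}$.

*Part 2.* Take $r=\rho-15$ and $b_j=\min\{3^{j-1}+1,\ q\}$. Then $b_1\le2$ and $b_{j+1}\le3b_j-2$. By induction, $b_j-2\sigma_{j-1}\le4-2j$.

The weights at level $j$ are less than $2^{-\sigma_{j-1}}$. So the sum of the squares of all weights is at most
$$\sum_{j=1}^r(b_j+j+2)\,2^{b_j-2\sigma_{j-1}}\le16\sum_{j\ge1}(3^{j-1}+j+3)\,4^{-j}=\frac{352}9<40 .$$
Now give weight $1$ to $60$ unused variables. Then $w\cdot x$ has variance at most $25$. Let $\nu$ be its mean.

By Chebyshev's inequality, with probability at least $1-\frac14-\frac19-\frac1{15}>\frac12$ all of the following hold:

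- $x$ is rich;
- $|w\cdot x-\nu|<15$;
- the $60$ new variables include at least $15$ zeros and at least $15$ ones.

Among the $P$ multiples of $1/P$ in $[\nu,\nu+1)$, choose $t$ with $\Pr(w\cdot x=t)\le1/P$. For $x$ as above, $\lfloor t-w\cdot x\rfloor$ lies between $-15$ and $15$. At most $15$ flips of the new variables correct this integer part, and at most $r$ further flips correct the fractional part. So the robust risk exceeds $1/2$.

Finally, $b_j=q$ whenever $j\ge1+\log_3\log n$, and this holds for at least $g$ indices $j\le r$. Lemma 3.1 gives $m\ge P/2\ge2^{qg}/2\ge n^{g/3}$. ∎

*Proof of Theorem 5.1.* For bounded $\rho$, inequality (1) shows that a consistent learner is efficient. For fixed $\epsilon$ and $\rho\le\log_3\log n+O(1)$, Theorem 5.2 shows that standard error $(\epsilon/200)^{3^\rho}=n^{-O(1)}$ is enough. A consistent learner achieves this with polynomially many examples.

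The two converses follow from the two parts of Proposition 5.3, applied with budget $\min\{\rho,\lfloor\log n\rfloor\}$. ∎

**Comparison with Bandeira et al. (2017).** These authors consider a single hyperplane $\{w\cdot x=t\}$ with all $w_i\neq0$. For fixed $\rho$, they show that the largest possible measure of its $\rho$-expansion is $n^{-1/(2\cdot3^\rho)}\log^{O(1)}n$, with no logarithmic factor when $\rho=1$. They also show that this measure passes from $o(1)$ to $1-o(1)$ at $\rho=(1+o(1))\log_3\log n$.

The split into large and small weights behind (5) appears in their Lemma 2.1, and our digit construction is a variant of their planted additive bases. Learning requires three further ingredients: two unrelated weight vectors, a bound in terms of the error rather than the dimension, and a hyperplane of superpolynomially small mass. In their setting, Theorem 5.2 gives the bound $100\,n^{-1/(2\cdot3^\rho)}$ for every $\rho$, which removes the logarithmic factors from their upper bound.

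## 6 Summary of Results and Open Problems

The table compares our results with those of the thesis. Distributions are $\alpha$-log-Lipschitz unless stated otherwise.

| Quantity | Gourdeau (2023) | This paper |
|---|---|---|
| $k$-DL, $\rho=\log n$: upper bound on the degree in $n$ | $O(k8^k(1+\alpha)^{2k^2})$ | $\log(400\alpha^2k\ln(e\alpha k))$ |
| $k$-DL, $\rho=\log n$: lower bound on the degree in $n$ | constant | $\log\max\{1+\alpha k/2,\ \alpha^2/4\}$ |
| Threshold of polynomial-size DNF, CNF and lists | $O(\log n)$ | $\Theta(\log n/\log\log n)$ |
| Threshold of halfspaces | $O(\log n)$ | $\Theta(1)$ |
| Largest budget for halfspaces (uniform, fixed $\epsilon$) | $O(\log n)$ | $\log_3\log n+O(1)$ |
| PAC learning implies $\log n$-robust learning (uniform) | open | false |

The bounds for $k$-DL determine the degree asymptotically, but not exactly. For fixed $\epsilon$ and large $\rho$, the base of the exponential in $\rho$ lies between constant multiples of $\alpha(\alpha+k)$ and $\alpha^2k\ln(e\alpha k)$. We do not know the correct joint dependence on $\alpha$ and $k$. A logarithmic gap in the base remains even for $\alpha=1$.

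**Open Problem:** *Under the uniform distribution, must a $k$-CNF formula whose $\rho$-expansion has measure at least $1/2$ be satisfied with probability at least $(Ck)^{-\rho}$, for an absolute constant $C$?*
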